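\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\Lap}{\mathfrak{L}}
\newcommand{\Cp}{\mathbb{C}_+}

\begin{document}

\title{Laplace--Carleson embeddings and weighted admissibility beyond sectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which subsets $E$ of the right half-plane can replace a sector in the known tests for boundedness of Laplace--Carleson embeddings. For the embedding $L^2_{t^\alpha}(0,\infty)\to L^2(\mu)$, $0<\alpha<1$, we prove that the Carleson square condition is sufficient for all measures carried by $E$ if and only if the centres of the Whitney boxes meeting $E$ form an interpolating sequence. This determines the diagonal semigroups on $\ell^2$ which satisfy the weighted Weiss conjecture for scalar inputs and these weights. For a damped Schr\"odinger equation on an interval it holds exactly when $\alpha\le 1/2$. For $1<p\le q<\infty$ we also describe the sets on which exponentials test the embedding $L^p_w(0,\infty)\to L^q(\mu)$ for every weight $w$, and for $p\le2$ we find the best constant up to a logarithmic factor.
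\end{abstract}

\section{Introduction}

When the inputs of a diagonal system are measured in a weighted norm, the usual tests for admissibility, by Carleson squares or by resolvents, may give the wrong answer \cite{wynn2009}. For power weights they are reliable if the eigenvalues are confined to a sector, as was shown by Jacob, Partington and Pott \cite{jacob2014} and by Kucik \cite{kucik}. Our aim is to find out exactly which restrictions on the eigenvalues have this effect.

For $L^2$ norms with the weight $t^\alpha$, $0<\alpha<1$, and with other weights of similar growth, the answer is a rigidity theorem. Give each Whitney box which meets a set $E$ the largest mass that a single box can bear. Then Carleson squares detect the Carleson measures carried by $E$ if and only if this one measure is Carleson. A priori it need not even satisfy the square condition, and the main step is a combinatorial lemma which shows that it must. For the weight $t^\alpha$ and a union of translates of a sector along the imaginary axis, the criterion says that the set of vertices has Assouad dimension less than $1-\alpha$. If instead we want the test on exponentials to be valid for all weights, the obstruction is the presence in $E$ of long, nearly vertical columns of points. Lipschitz graphs are then allowed, but sectors are not.

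Section \ref{sec:tests} recalls the tests and what is known about them. Section \ref{sec:dirichlet} contains two estimates for Carleson measures. The main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:squares}, where it is also applied to diagonal systems. Arbitrary weights and exponents $1<p\le q<\infty$ are treated in Section \ref{sec:arbitrary}.

\section{Tests for weighted admissibility}
\label{sec:tests}

Let $1<p\le q<\infty$, $p'=p/(p-1)$, $\Cp=\{z:\re z>0\}$, and let $\Lap f(z)=\int_0^\infty f(t)e^{-tz}\,dt$. By a \emph{weight} we mean a measurable function $w:(0,\infty)\to(0,\infty)$ such that
\begin{displaymath}
\sigma:=w^{1-p'}\qquad\text{satisfies}\qquad \Lap\sigma(x)<\infty\qquad(\forall x>0).
\end{displaymath}
This says precisely that the integral $\Lap f(z)$ converges absolutely for all $z\in\Cp$ and all $f\in L^p_w(0,\infty)=L^p(w(t)\,dt)$. Measures are positive Borel measures on $\Cp$, and $E$ is always a non-empty Borel subset of $\Cp$. A measure is \emph{carried by} $E$ if it vanishes on $\Cp\setminus E$.

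Let $A$ be a diagonal operator on $\ell^q$ with eigenvalues $\lambda_k$, $\re\lambda_k<0$, generating the semigroup $(\mathbb{T}_t)_{t\ge0}$. A (scalar) \emph{control operator} $B$ for the system $\dot x=Ax+Bu$ is given by a sequence $(b_k)$ with $(b_k/(1-\lambda_k))\in\ell^q$. It is \emph{$L^p_w$-admissible} if $u\mapsto\int_0^\infty\mathbb{T}_tBu(t)\,dt$ is bounded from $L^p_w(0,\infty)$ to $\ell^q$.

\begin{theorem}[Theorem 2.1 in \cite{jacob2014}]
\label{thm:jpp}
The operator $B$ is $L^p_w$-admissible if and only if $\Lap:L^p_w(0,\infty)\to L^q(\Cp,\mu)$ is bounded for $\mu=\sum_k|b_k|^q\delta_{-\lambda_k}$.
\end{theorem}

If $f=u\sigma$, then $\|f\|_{L^p_w}=\|u\|_{L^p_\sigma}$. We write
\begin{equation}
\|\mu\|_\sigma:=\sup_{u\ne0}\frac{\|\Lap(u\sigma)\|_{L^q(\mu)}}{\|u\|_{L^p_\sigma}},
\qquad
[\mu]_\sigma:=\sup_{\lambda\in\Cp}\frac{\|\Lap\sigma(\cdot+\lambda)\|_{L^q(\mu)}}{(\Lap\sigma(p\re\lambda))^{1/p}}.
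\label{eq:norms}
\end{equation}
The first quantity is the norm of the embedding. The second is what one obtains by testing it on the exponentials $u(t)=e^{-\lambda t}$. These tests are used in Proposition 3 and Theorem 6 of \cite{kucik}, and for $p=2$ they are the tests on reproducing kernels.

Let $\mathcal D$ be the family of dyadic intervals $[2^kn,2^k(n+1))$, $k,n\in\mathbb{Z}$. The \emph{Carleson square} and the \emph{Whitney box} of $I\in\mathcal D$ are
\begin{displaymath}
Q_I:=\{x+iy:0<x\le|I|,\ y\in I\},\qquad T_I:=\{z\in Q_I:\re z>|I|/2\}.
\end{displaymath}
The boxes $T_K$ partition $\Cp$, and $Q_I$ is the union of those with $K\subseteq I$.

Suppose that $p=q=2$ and $w(t)=t^\alpha$, where $0<\alpha<1$, and put $s=1-\alpha$. For any $\beta>s$, a decomposition into dyadic annuli about $-\lambda$ shows that $\mu(Q_I)\lesssim|I|^s$ for all $I$ if and only if $\int|z+\lambda|^{-\beta}\,d\mu(z)\lesssim(\re\lambda)^{s-\beta}$ for all $\lambda\in\Cp$. With $\beta=2s$ this says that $[\mu]_\sigma<\infty$. With $\beta=2$ and $\mu$ as in Theorem \ref{thm:jpp} it says that
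\begin{equation}
\sup_{\lambda\in\Cp}(\re\lambda)^{\frac{1+\alpha}{2}}\|(\lambda-A)^{-1}B\|<\infty.
\label{eq:resolvent}
\end{equation}
Every admissible $B$ satisfies \eqref{eq:resolvent}, and the \emph{weighted Weiss conjecture} for $A$ is the converse assertion.

For $w=1$ Carleson squares characterise admissibility \cite{ho1983}, \cite{weiss1988}, and they continue to do so for the decreasing weights associated with Bergman and Zen spaces \cite{wynn2010}, \cite{jacob2013}, \cite{jacob2014}. For $0<\alpha<1$, however, $\Lap(L^2_{t^\alpha})$ is a weighted Dirichlet space. Its Carleson measures are described by capacities \cite{stegenga1980} or by energy conditions \cite{kerman1988}, \cite{arcozzi2002}, and Wynn \cite{wynn2009} used this to refute the conjecture for a normal operator. (He works with observation operators, so his $\alpha$ has the opposite sign.) Two remedies have been studied. One is to strengthen the square condition, at the cost of its necessity \cite{wynn2011}, \cite{elfallah2015}. The other is to assume that $\mu$ is carried by a sector
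\begin{displaymath}
S(\theta):=\{z\in\Cp:|\arg z|<\theta\}\qquad(0<\theta<\pi/2).
\end{displaymath}
See Theorem 3.11 in \cite{jacob2014}, its extension to $1<p\le q<\infty$ in Theorem 6 of \cite{kucik}, and \cite{haak2005} for analytic semigroups with square function estimates. For general weights and the real half-line, Bloom \cite{bloom1992} gave conditions which are necessary and sufficient when one of the two weights is doubling. We know of no earlier attempt to characterise the sets on which these tests are valid.

\section{Carleson measures for weights of Dirichlet type}
\label{sec:dirichlet}

In this section and the next $p=q=2$, so $\sigma=1/w$, and $\mu$ is called a \emph{Carleson measure} if $\|\mu\|_\sigma<\infty$. Implied constants may depend on $w$.

\begin{definition}
A weight $w$ is of \emph{Dirichlet type} if there are $0<\alpha_1\le\alpha_2<1$ such that
\begin{equation}
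(t/s)^{\alpha_1}\lesssim\frac{w(t)}{w(s)}\lesssim(t/s)^{\alpha_2}\qquad(0<s\le t).
\label{eq:type}
\end{equation}
For such a weight we put $h(r):=\bigl(\int_0^{1/r}\sigma(t)\,dt\bigr)^{-1}$ and $h(I):=h(|I|)$.
\end{definition}

The function $h$ is increasing, and \eqref{eq:type} gives
\begin{equation}
h(r)\approx r\,w(1/r),\qquad h(2^kr)\lesssim2^kh(r)\qquad(r>0,\ k\ge0).
\label{eq:h}
\end{equation}
For $w(t)=t^\alpha$ we have $h(r)=(1-\alpha)r^{1-\alpha}$. The next two lemmas are versions of the two halves of the theorem of Arcozzi, Rochberg and Sawyer \cite{arcozzi2002} for the disk. We prove them in the form in which they will be used.

\begin{lemma}
\label{lem:energy}
If $w$ is of Dirichlet type and $\mu$ is a finite sum of point masses, then
\begin{displaymath}
\sum_{J\in\mathcal D}\frac{\mu(Q_J)^2}{h(J)}\lesssim\|\mu\|_\sigma^2\,\mu(\Cp).
\end{displaymath}
\end{lemma}

\begin{proof}
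Let $\varphi(t)=\int e^{-tz}\,d\mu(z)$. Since $\int_0^\infty f\varphi\,dt=\int\Lap f\,d\mu$, duality gives $\int_0^\infty|\varphi|^2\sigma\,dt\le\|\mu\|_\sigma^2\,\mu(\Cp)$. Let $r$ run through the integer powers of $2$. By \eqref{eq:type} and \eqref{eq:h},
\begin{displaymath}
\sum_r\frac{re^{-rt}}{h(r)}\lesssim\sigma(t)\sum_r\max\{(rt)^{\alpha_1},(rt)^{\alpha_2}\}e^{-rt}\lesssim\sigma(t).
\end{displaymath}
It remains to note that
\begin{displaymath}
\int_0^\infty|\varphi(t)|^2re^{-rt}\,dt=\iint\re\frac{r}{r+z+\overline\zeta}\,d\mu(z)\,d\mu(\zeta)\ge\frac1{10}\sum_{|J|=r}\mu(Q_J)^2,
\end{displaymath}
because the integrand is positive, and is at least $1/10$ on each $Q_J\times Q_J$.
\end{proof}

\begin{lemma}
\label{lem:tree}
Let $w$ be of Dirichlet type and let $\nu$ be a measure such that
\begin{equation}
\sum_{J\subseteq I}\frac{\nu(Q_J)^2}{h(J)}\le C\nu(Q_I)<\infty\qquad(\forall I\in\mathcal D).
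\label{eq:tree}
\end{equation}
If $\mu(T_I)\le\nu(T_I)$ for all $I\in\mathcal D$, then $\mu$ is a Carleson measure.
\end{lemma}

\begin{proof}
Let $\|f\|_{L^2_w}=1$. For $r$ a power of $2$ put $f_r=f\chi_{[1/r,2/r)}$, and for $|I|=r$ put
\begin{displaymath}
c_I:=\sup\{e^{x/(2r)}|\Lap f_r(x+iy)|:x>0,\ y\in I\}.
\end{displaymath}
The function $\Lap f_r$ is entire. The mean value inequality on disks of radius $r$ and Plancherel's theorem give
\begin{displaymath}
\sum_{|I|=r}c_I^2\lesssim\frac1{r^2}\int_{-r}^\infty\int_{\mathbb{R}}e^{x/r}|\Lap f_r(x+iy)|^2\,dy\,dx\lesssim\frac1r\int_0^\infty|f_r|^2\,dt.
\end{displaymath}
Hence $\sum_Ih(I)c_I^2\lesssim1$ by \eqref{eq:h}. Summing over $r$, we get for $z\in T_K$
\begin{displaymath}
|\Lap f(z)|\le\sum_{I\in\mathcal D}c_I\chi_{Q_I}(z)+\sum_{k=1}^\infty e^{-2^{k-2}}\max\{c_I:I\subset K,\ |I|=2^{-k}|K|\}.
\end{displaymath}
The right-hand side is constant on each $T_K$, so it is enough to bound it in $L^2(\nu)$. By \eqref{eq:tree} we have $\nu(T_K)\le Ch(K)$. So, by \eqref{eq:h}, the $k$-th term of the second sum has norm $O(2^{k/2}e^{-2^{k-2}})$, which is summable.

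For the first sum let $0\le g\in L^2(\nu)$, let $g_I$ be the $\nu$-average of $g$ over $Q_I$ (zero if $\nu(Q_I)=0$), and let $g^*=\sup_Ig_I\chi_{Q_I}$. Applying \eqref{eq:tree} to the maximal members of any finite family of intervals with $g_I>\lambda$, we find that $\sum_{g_I>\lambda}\nu(Q_I)^2/h(I)\le C\nu(\{g^*>\lambda\})$. Therefore
\begin{displaymath}
\Bigl(\sum_Ic_I\int_{Q_I}g\,d\nu\Bigr)^2\lesssim\sum_I\frac{\nu(Q_I)^2}{h(I)}\,g_I^2\le C\|g^*\|^2_{L^2(\nu)}\le4C\|g\|^2_{L^2(\nu)},
\end{displaymath}
by the Cauchy--Schwarz inequality and Doob's maximal inequality.
\end{proof}

\section{Sets on which Carleson squares suffice}
\label{sec:squares}

The following lemma says that a family of boxes which violates the square condition badly contains a subfamily which satisfies it but has large energy. As in the usual proof of Frostman's lemma, we work upwards from the smallest intervals. Scaling the masses down when an interval overflows would destroy the energy already gained. We therefore distribute the boxes among several classes, and show that any growth in the number of classes is paid for in energy.

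For a family $\Gamma\subseteq\mathcal D$ and $J\in\mathcal D$ we write
\begin{displaymath}
m(\Gamma):=\sum_{K\in\Gamma}h(K),\qquad\Gamma_J:=\{K\in\Gamma:K\subseteq J\}.
\end{displaymath}

\begin{lemma}
\label{lem:classes}
Let $h:\mathcal D\to(0,\infty)$ satisfy $h(J)\le h(I)$ whenever $J\subseteq I$. Let $\mathcal F$ be a finite family of dyadic subintervals of $I\in\mathcal D$ with $m(\mathcal F)=Mh(I)$, where $M\ge2$. Then there is a non-empty $\Gamma\subseteq\mathcal F$ such that
\begin{displaymath}
m(\Gamma_J)\le h(J)\quad(\forall J\in\mathcal D)\qquad\text{and}\qquad\sum_{J\subseteq I}\frac{m(\Gamma_J)^2}{h(J)}\ge\frac{\log(M/2)}{18}\,m(\Gamma).
\end{displaymath}
\end{lemma}

\begin{proof}
For each $J\subseteq I$ we construct a partition $\mathcal P_J$ of $\mathcal F_J$ into classes of mass $m$ at most $h(J)$. If $\mathcal F_J$ is empty, as it is for all short $J$, then so is $\mathcal P_J$.

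Suppose that the partitions have been constructed for the halves $J'$, $J''$ of $J$. Form three lists. The first two are $\mathcal P_{J'}$ and $\mathcal P_{J''}$, each in order of decreasing mass. The third consists of the single class $\{J\}$ if $J\in\mathcal F$, and is empty otherwise. Continue each list with empty sets. All entries have mass at most $h(J)$. Let $m_n$ be the total mass of the three $n$-th entries, so that $m_1\ge m_2\ge\ldots$, and let $k\ge0$ be the number of $n$ with $m_n>h(J)$. For $n\le k$ we keep the three $n$-th entries apart, and for $n>k$ we replace them by their union. The non-empty sets so obtained form $\mathcal P_J$.

Two entries of the same list are never united. It follows by induction that
\begin{equation}
\mathcal P_J=\{\Gamma_J:\Gamma\in\mathcal P_I,\ \Gamma_J\ne\varnothing\}\qquad(\forall J\subseteq I).
\label{eq:trace}
\end{equation}
In particular each $\Gamma\in\mathcal P_I$ satisfies $m(\Gamma_J)\le h(J)$ for $J\subseteq I$, and hence for all $J\in\mathcal D$.

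Let $\Gamma^1,\Gamma^2,\ldots$ be the classes of $\mathcal P_J$ in order of decreasing mass, and put
\begin{displaymath}
\Psi_J:=\sum_nm(\Gamma^n)\log n.
\end{displaymath}
Any other numbering of the classes by distinct positive integers gives a sum at least as large. In the step described above, give the three $n$-th entries the numbers $3n-2$, $3n-1$, $3n$ if $n\le k$, and give their union the number $n+2k$ if $n>k$. As $\Psi_{J'}+\Psi_{J''}=\sum_nm_n\log n$, we obtain
\begin{displaymath}
\Psi_J-\Psi_{J'}-\Psi_{J''}\le\log3\sum_{n\le k}m_n+\sum_{n>k}\frac{2km_n}{n}.
\end{displaymath}
Now
\begin{displaymath}
\frac{2km_n}{n}\le\frac{m_n^2}{h(J)}+\frac{k^2h(J)}{n^2},\qquad
\sum_{n>k}\frac{k^2h(J)}{n^2}\le kh(J)\le\sum_{n\le k}m_n\le\sum_{n\le k}\frac{m_n^2}{h(J)}.
\end{displaymath}
Consequently
\begin{displaymath}
\Psi_J-\Psi_{J'}-\Psi_{J''}\le3\sum_n\frac{m_n^2}{h(J)}\le9\sum_{\Gamma\in\mathcal P_J}\frac{m(\Gamma)^2}{h(J)}.
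\end{displaymath}
We sum this over $J\subseteq I$ and use \eqref{eq:trace} to get
\begin{displaymath}
\Psi_I\le9\sum_{\Gamma\in\mathcal P_I}\sum_{J\subseteq I}\frac{m(\Gamma_J)^2}{h(J)}.
\end{displaymath}
On the other hand, the classes of $\mathcal P_I$ with numbers $n\le M/2$ carry at most half of $m(\mathcal F)$, so $\Psi_I\ge\frac12\log(M/2)\sum_{\Gamma\in\mathcal P_I}m(\Gamma)$. Hence some $\Gamma\in\mathcal P_I$ has the required property.
\end{proof}

Let $\mathcal D(E)$ be the family of those $K\in\mathcal D$ for which $T_K$ meets $E$. Choose a point $z_K\in T_K\cap E$ for each of them, and put
\begin{displaymath}
\nu_E:=\sum_{K\in\mathcal D(E)}h(K)\delta_{z_K},\qquad m_E(I):=\nu_E(Q_I)=\sum_{K\in\mathcal D(E),\,K\subseteq I}h(K).
\end{displaymath}

\begin{theorem}
\label{thm:main}
Let $p=q=2$ and let $w$ be a weight of Dirichlet type. The following are equivalent.
\begin{enumerate}
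\item Every measure $\mu$ carried by $E$ with $\sup_I\mu(Q_I)/h(I)<\infty$ is a Carleson measure.
\item Every measure $\mu$ carried by $E$ with $\sup_I\mu(T_I)/h(I)<\infty$ is a Carleson measure.
\item $\nu_E$ is a Carleson measure.
\item There is a constant $C$ such that
\begin{equation}
\sum_{J\subseteq I}\frac{m_E(J)^2}{h(J)}\le Cm_E(I)<\infty\qquad(\forall I\in\mathcal D).
\label{eq:criterion}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tree}, 4 implies 2, and clearly 2 implies 1.

Assume 1. There is a constant $C_0$ such that $\|\mu\|_\sigma^2\le C_0$ whenever $\mu$ is carried by $E$ and $\mu(Q_J)\le h(J)$ for all $J$. Indeed, otherwise there would be such measures $\mu_n$ with $\|\mu_n\|_\sigma^2\ge4^n$, and $\sum_n2^{-n}\mu_n$ would contradict 1. Let $\mathcal F\subseteq\mathcal D(E)$ be a finite family of subintervals of some $I$, and suppose that $m(\mathcal F)=Mh(I)$ with $M\ge2$. Take $\Gamma$ from Lemma \ref{lem:classes} and let $\mu=\sum_{K\in\Gamma}h(K)\delta_{z_K}$. Then $\mu(Q_J)=m(\Gamma_J)\le h(J)$ for all $J$, so Lemma \ref{lem:energy} gives
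\begin{displaymath}
\frac{\log(M/2)}{18}\,m(\Gamma)\le\sum_J\frac{\mu(Q_J)^2}{h(J)}\lesssim C_0\,m(\Gamma).
\end{displaymath}
Thus $M$ is bounded independently of $I$ and $\mathcal F$, which means that $\nu_E(Q_I)\lesssim h(I)$. Now 1 applies to $\nu_E$ and gives 3.

Finally assume 3, and let $\mu$ be the sum of finitely many of the atoms of $\nu_E$ lying in $Q_I$. By Lemma \ref{lem:energy}, $\sum_{J\subseteq I}\mu(Q_J)^2/h(J)\le C\mu(Q_I)$, with $C$ independent of $I$ and $\mu$. The term $J=I$ shows that $\mu(Q_I)\le Ch(I)$. We obtain 4 by monotone convergence.
\end{proof}

\begin{remark}
Let $w(t)=t^\alpha$, $0<\alpha<1$. The reproducing kernel $k_\zeta(z)$ of $\Lap(L^2_w)$ is a multiple of $(z+\overline\zeta)^{\alpha-1}$, which is a complete Pick kernel. A sequence $(z_n)$ is therefore interpolating for the multiplier algebra of this space if and only if it is hyperbolically separated and $\sum_n\|k_{z_n}\|^{-2}\delta_{z_n}$ is a Carleson measure (see \cite{aleman2019}, and \cite{cohn1993} for weighted Dirichlet spaces). The centres of the Whitney boxes are separated, $\|k_z\|^{-2}\approx h(K)$ on $T_K$, and \eqref{eq:criterion} depends only on $\mathcal D(E)$. So the conditions of Theorem \ref{thm:main} hold if and only if the centres of the boxes meeting $E$ form an interpolating sequence.

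The theorem is false for $\alpha=0$. There 1 holds for $E=\Cp$ by Carleson's theorem, while $m_E(I)=\infty$ for every $I$.
\end{remark}

For power weights the criterion is decided, except at one exponent, by a dimension. Let $D_k(E)$ be the largest number of intervals of $\mathcal D(E)$ of length $2^{-k}|I|$ contained in a single $I\in\mathcal D$, and let
\begin{displaymath}
d(E):=\limsup_{k\to\infty}\frac{\log_2D_k(E)}{k}\in[0,1].
\end{displaymath}

\begin{corollary}
\label{cor:dimension}
Let $p=q=2$ and $w(t)=t^\alpha$, where $0<\alpha<1$.
\begin{enumerate}
\item The conditions of Theorem \ref{thm:main} hold if $\alpha<1-d(E)$ and fail if $\alpha>1-d(E)$.
\item If $E=\bigcup_{y\in F}(iy+S(\theta))$, where $\varnothing\ne F\subseteq\mathbb{R}$ and $0<\theta<\pi/2$, then they hold if and only if the Assouad dimension of $F$ is less than $1-\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
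Put $s=1-\alpha$. Suppose that $s-\varepsilon>d(E)$ for some $\varepsilon>0$, and let $K$ run through $\mathcal D(E)$. Then $\sum_{K\subseteq J}|K|^{s-\varepsilon}\lesssim|J|^{s-\varepsilon}$, so $m_E(J)$ is finite, and by the Cauchy--Schwarz inequality $m_E(J)^2\lesssim|J|^{s-\varepsilon}\sum_{K\subseteq J}|K|^{s+\varepsilon}$. Hence
\begin{displaymath}
\sum_{J\subseteq I}\frac{m_E(J)^2}{|J|^s}\lesssim\sum_{K\subseteq I}|K|^{s+\varepsilon}\sum_{J\supseteq K}|J|^{-\varepsilon}\lesssim m_E(I).
\end{displaymath}
Conversely, \eqref{eq:criterion} implies $m_E(I)\lesssim|I|^s$, so $D_k(E)\lesssim2^{ks}$ and $d(E)\le s$. This proves 1.

For 2, define $D_k'$ in the same way as $D_k(E)$, but counting the intervals which meet $F$. This sequence is submultiplicative, and $\lim_kk^{-1}\log_2D'_k=\inf_kk^{-1}\log_2D_k'$ is the Assouad dimension of $F$. An interval $K$ belongs to $\mathcal D(E)$ if it meets $F$, and only if it lies within distance $|K|\tan\theta$ of $F$. So $D_k(E)\approx D_k'$, and this dimension equals $d(E)$. It remains to show that \eqref{eq:criterion} forces $d(E)<s$. Let $u_k(I)$ be the sum of $|K|^s$ over the $K\subseteq I$ of length $2^{-k}|I|$ which meet $F$. By \eqref{eq:criterion} there is $C$ with $\sum_ku_k(I)\le C|I|^s$ for all $I$. Applying this to the intervals counted in $u_k(I)$ gives $u_n(I)\le Cu_k(I)$ for $0\le k\le n$, whence $(n+1)u_n(I)\le C^2|I|^s$. Thus $D'_n<2^{ns}$ for large $n$, and $d(E)<s$.
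\end{proof}

The sectorial theorem of \cite{jacob2014} corresponds to $F=\{0\}$. If $F$ is the middle-thirds Cantor set, then Carleson squares suffice exactly for $\alpha<1-\log2/\log3$.

\begin{corollary}
\label{cor:weiss}
Let $0<\alpha<1$ and let $A$ be a diagonal operator on $\ell^2$ with eigenvalues $\lambda_k$, $\re\lambda_k<0$. Every scalar control operator satisfying \eqref{eq:resolvent} is $L^2_{t^\alpha}$-admissible if and only if the set $E=\{-\lambda_k:k\in\mathbb{N}\}$ satisfies \eqref{eq:criterion} with $h(I)=|I|^{1-\alpha}$.
\end{corollary}

\begin{proof}
A measure carried by $E$ with $\mu(Q_I)\lesssim|I|^{1-\alpha}$ integrates $|1+z|^{-2}$. So these measures are exactly those which arise from control operators satisfying \eqref{eq:resolvent}. Apply Theorems \ref{thm:jpp} and \ref{thm:main}.
\end{proof}

\begin{example}
Let $\lambda_n=-n^\gamma-in^\beta$, $n\ge1$, where $\gamma\ge0$ and $\beta\ge\gamma+1$, and let $0<\alpha<1$. These semigroups are not analytic. We claim that \eqref{eq:resolvent} characterises $L^2_{t^\alpha}$-admissibility if and only if
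\begin{displaymath}
\alpha\le1-\frac1{\beta-\gamma}.
\end{displaymath}
Put $s=1-\alpha$ and $s_0=1/(\beta-\gamma)$. A Whitney box contains at most two of the points $-\lambda_n$. So, by Theorem \ref{thm:main}, we must decide whether $\nu=\sum_nn^{\gamma s}\delta_{-\lambda_n}$ is a Carleson measure. If $s<s_0$, then $\nu(Q_{[0,R)})\approx R^{(1+\gamma s)/\beta}$ is not $O(R^s)$ as $R\to\infty$, so it is not. If $s\ge s_0$, then $s_0<1$. The Gram matrix of the vectors $n^{\gamma s/2}k_{-\lambda_n}$ has constant diagonal, and its other entries are bounded by a multiple of
\begin{displaymath}
\left(\frac{(nl)^{\gamma/2}}{|\lambda_n+\overline{\lambda_l}|}\right)^{s}\le\left(\frac{(nl)^{\gamma/2}}{|n^\beta-l^\beta|}\right)^{s_0}\le\frac{\max(n,l)^{s_0-1}}{|n-l|^{s_0}}=:g_{nl}.
\end{displaymath}
Splitting at $l=n/2$ and $l=2n$ gives $\sum_{l\ne n}g_{nl}\,l^{-1/2}\lesssim n^{-1/2}$. By Schur's test the Gram matrix is bounded, so $\nu$ is a Carleson measure.

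The damped Schr\"odinger equation $\partial_tz=i\partial_\zeta^2z-z$ on $(0,\pi)$, with Dirichlet boundary conditions, has $\gamma=0$ and $\beta=2$. For it the resolvent test is valid exactly when $\alpha\le1/2$. Here $d(E)=1/2$, so the critical exponent is included, which never happens for unions of sectors. For the eigenvalues $-1-in$, typical of a damped wave equation, the test fails for every $0<\alpha<1$.
\end{example}

\section{Laplace--Carleson embeddings for arbitrary weights}
\label{sec:arbitrary}

We return to $1<p\le q<\infty$ and ask on which sets the test on exponentials is valid for all weights. Implied constants now depend only on $p$ and $q$.

\begin{definition}
A finite set $Z\subset\Cp$ is a \emph{column of step} $r>0$ if
\begin{displaymath}
|\re(z-\zeta)|\le r\le|\im(z-\zeta)|\qquad(\forall z,\zeta\in Z,\ z\ne\zeta).
\end{displaymath}
We write $N(E)$ for the supremum of the cardinalities of the columns in $E$.
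\end{definition}

Finiteness of $N(E)$ means that the part of $E$ in any vertical strip can be covered by a bounded number of squares as wide as the strip. In other words, $\re:E\to\mathbb{R}$ is a regular map in the sense of David and Semmes \cite{david1997}.

As in Theorem 5 of \cite{kucik} we cut $\Cp$ into vertical strips, but we let the weight choose them. The only property of the exponentials needed for this is their monotone likelihood ratio (see \cite{karlin1968}). Given a weight, put
\begin{displaymath}
\Lambda(x):=(\Lap\sigma(p'x))^{1/p'},\qquad\pi_x(t):=\Lambda(x)^{-p'}e^{-p'xt}\sigma(t),\qquad dP_x:=\pi_x\,dt.
\end{displaymath}
Each $P_x$ is a probability measure. Since $\log\Lambda$ is convex, the mean $\bar t(x)=-\Lambda'(x)/\Lambda(x)$ of $P_x$ is decreasing. Moreover $\|\partial_x\pi_x\|_1\le2p'\bar t(x)$, and $P_x$ concentrates at $0$ as $x\to\infty$. Starting from any $x_0>0$, we may therefore define $x_{j+1}$ to be the least $x>x_j$ with $\|\pi_x-\pi_{x_j}\|_1=1/10$. We have
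\begin{equation}
r_j:=x_{j+1}-x_j\ge\frac1{20p'\,\bar t(x_j)},
\label{eq:width}
\end{equation}
so $x_j\to\infty$. Let $S_j:=\{z:x_j\le\re z<x_{j+1}\}$.

\begin{prop}
\label{prop:upper}
Suppose that, for each $j\ge0$, the columns of step $r_j$ in $E\cap S_j$ have at most $N$ points, where $N\ge1$. If $\mu$ is carried by $E\cap\{\re z\ge x_0\}$, then $\|\mu\|_\sigma\lesssim N^{1/q}[\mu]_\sigma$. If $p\le2$, then also $\|\mu\|_\sigma\lesssim N^{1/(pq)}\log(2N)\,[\mu]_\sigma$.
\end{prop}

\begin{proof}
Let $\tau=[\mu]_\sigma<\infty$. Put $t_j=r_j^{-1}\log(\Lambda(x_j)/\Lambda(x_{j+1}))$, so that
\begin{equation}
\pi_{x_{j+1}}(t)=e^{-p'r_j(t-t_j)}\pi_{x_j}(t).
\label{eq:ratio}
\end{equation}
The numbers $t_j$ are positive, and they decrease by the convexity of $\log\Lambda$.

We first estimate the mass of a strip. Let $y\in\mathbb{R}$, $\lambda=(p'-1)x_j-iy$, and let $z=x+i(y+v)\in S_j$ with $|v|\le r_j$. We have
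\begin{displaymath}
|1-e^{-iv(t-t_j)}|\le2\min\{1,r_j|t-t_j|\}\le4|1-e^{-p'r_j(t-t_j)}|,
\end{displaymath}
and hence, by \eqref{eq:ratio},
\begin{align*}
\frac{|\Lap\sigma(z+\lambda)|}{(\Lap\sigma(p\re\lambda))^{1/p}\Lambda(x)}&=\left|\int_0^\infty\pi_{x_j}^{1/p}\pi_x^{1/p'}e^{-iv(t-t_j)}\,dt\right|\\
&\ge1-\|\pi_x-\pi_{x_j}\|_1-4\|\pi_{x_{j+1}}-\pi_{x_j}\|_1\ge\frac12.
\end{align*}
Taking a maximal column of step $r_j$, we see that $E\cap S_j$ is covered by $N$ rectangles of the form $\{z\in S_j:|\im z-y|\le r_j\}$. Thus
\begin{equation}
\int_{S_j}\Lambda(\re z)^q\,d\mu(z)\le N(2\tau)^q.
\label{eq:mass}
\end{equation}

Next we separate the strips. Let $\kappa=19/20$. By \eqref{eq:ratio} the quotient $P_{x_{j+1}}(s,\infty)/P_{x_j}(s,\infty)$ decreases in $s$, and $P_{x_j}(0,s]/P_{x_{j+1}}(0,s]$ increases. At $s=t_j$ both are at most $\kappa$, because each denominator exceeds its numerator by $1/20$. Also $P_x(s,\infty)$ decreases in $x$. For $x_j\le x\le x_{j+1}$, iteration gives
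\begin{displaymath}
P_x(t_l,\infty)\le\kappa^{j-l}\quad(l\le j),\qquad P_x(0,t_{l-1}]\le\kappa^{l-j-1}\quad(l>j).
\end{displaymath}
In particular $t_l\to0$, so the sets $\Delta_0=(t_0,\infty)$ and $\Delta_l=(t_l,t_{l-1}]$, $l\ge1$, partition $(0,\infty)$. Let $u\in L^p_\sigma$ and $u_l=u\chi_{\Delta_l}$. H\"older's inequality gives $|\Lap(u_l\sigma)(z)|\le\Lambda(x)P_x(\Delta_l)^{1/p'}\|u_l\|_{L^p_\sigma}$, where $x=\re z$. So by \eqref{eq:mass}
\begin{equation}
\|\Lap(u_l\sigma)\|_{L^q(S_j,\mu)}\lesssim\tau N^{1/q}\kappa^{|j-l|/p'}\|u_l\|_{L^p_\sigma}.
\label{eq:blocks}
\end{equation}
Since $\ell^1*\ell^p\subseteq\ell^q$, the first assertion follows.

Now let $p\le2$. We shall show that
\begin{equation}
\|\Lap(u\sigma)\|_{L^q(S_j,\mu)}\lesssim\tau N^{1/(pq)}\|u\|_{L^p_\sigma}\qquad(\forall u\in L^p_\sigma).
\label{eq:onestrip}
\end{equation}
Together with \eqref{eq:blocks} this gives the second assertion, because
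\begin{displaymath}
\sum_{k\in\mathbb{Z}}\min\{N^{1/(pq)},N^{1/q}\kappa^{|k|/p'}\}\lesssim N^{1/(pq)}\log(2N).
\end{displaymath}
Replace $\sigma(t)$ by $c\sigma(t+t_j)$, with integrals now taken over $(-t_j,\infty)$, and replace $d\mu$ by $c^{-q/p'}e^{-qt_j\re z}\,d\mu$. This affects neither $\tau$, nor \eqref{eq:mass}, nor \eqref{eq:onestrip}. We can choose $c$ so that $\Lambda(x_j)=\Lambda(x_{j+1})=1$. For $x=x_j+\vartheta r_j$, $0\le\vartheta\le1$, we then have $\Lambda(x)^{p'}=\int\pi_{x_j}^{1-\vartheta}\pi_{x_{j+1}}^{\vartheta}\,dt\in[\kappa,1]$. Hence $\mu(S_j)\lesssim N\tau^q$.

For $\xi\in\{x_j,x_{j+1}\}$ consider the operator
\begin{displaymath}
V_\xi g(z):=\int g(t)e^{-(z-\xi)t}\,dP_\xi(t)\qquad(z\in S_j).
\end{displaymath}
If $u=ge^{-(p'-1)\xi t}$, then $V_\xi g=\Lap(u\sigma)$ and $\|g\|_{L^p(P_\xi)}=\|u\|_{L^p_\sigma}$. The operator $V_\xi V_\xi^*$ has the Hermitian kernel $\Lap\sigma(z+\lambda)$, where $\lambda=\overline\zeta+(p'-2)\xi$ and $z,\zeta\in S_j$. As $p'\ge2$, we have $p\re\lambda\in[p'x_j,p'x_{j+1}]$, so each row and each column of this kernel has norm at most $\tau$ in $L^q(S_j,\mu)$. Thus $V_\xi V_\xi^*$ has norm at most $\tau$ from $L^1$ to $L^q$ and from $L^{q'}$ to $L^\infty$, and therefore from $L^{(2q)'}$ to $L^{2q}$. It follows that $V_\xi:L^2(P_\xi)\to L^{2q}(S_j,\mu)$ has norm at most $\tau^{1/2}$.

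Restrict $V_{x_j}$ to functions supported in $t\ge0$, and $V_{x_{j+1}}$ to functions supported in $t<0$. Both restrictions are contractions from $L^1$ to $L^\infty$. By the Riesz--Thorin theorem they have norm at most $\tau^{1/p'}$ from $L^p$ to $L^{p'q}$. Splitting $u$ at $t=0$ and using H\"older's inequality, we bound the left-hand side of \eqref{eq:onestrip} by $2\tau^{1/p'}\mu(S_j)^{1/(pq)}\|u\|_{L^p_\sigma}$, which proves \eqref{eq:onestrip}.
\end{proof}

For the converse it is convenient to allow $\sigma$ in \eqref{eq:norms} to vanish on part of $(0,\infty)$. Directly from the definitions, $\|\mu\|_\sigma$ increases with $\sigma$, and
\begin{equation}
[\mu]_{\sum_k\sigma_k}\le\sum_k[\mu]_{\sigma_k},\qquad[\mu]_\sigma^q\le\int(\Lap\sigma(p'\re z))^{q/p'}\,d\mu(z).
\label{eq:subadd}
\end{equation}
The next construction hides a narrow spike, which the exponentials cannot isolate, inside a smooth bump.

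\begin{prop}
\label{prop:lower}
Let $Z$ be a column of step $r$ with $n$ points, and let $x_*=\min_{z\in Z}\re z$, $t_*>1/r$ and $M>0$. Choose $0<\eta\le1/2$ with $\eta\operatorname{diam}Z\le r/2$, and put
\begin{gather*}
\rho_0(v)=(1-v^2)_+^{p'},\qquad\rho_1=\frac{n^{-1/q}}{2\eta}\chi_{[-\eta,\eta]},\qquad\rho=\rho_0+\rho_1,\\
\omega(t)=M^{p'}re^{p'x_*(t-t_*)}\rho(r(t-t_*)),\qquad\mu=M^{-q}\sum_{z\in Z}e^{qt_*\re z}\delta_z.
\end{gather*}
Then $[\mu]_\omega\lesssim1$ and $\|\mu\|_\omega\ge\frac12n^{1/(pq)}$.
\end{prop}

\begin{proof}
The points $\zeta=(z-x_*)/r$, $z\in Z$, have real parts in $[0,1]$ and $1$-separated imaginary parts. Substituting $v=r(t-t_*)$ and $u(t)=e^{-(p'-1)x_*(t-t_*)}g(v)$, we get
\begin{displaymath}
\frac{\|\Lap(u\omega)\|_{L^q(\mu)}}{\|u\|_{L^p_\omega}}=\frac1{\|g\|_{L^p_\rho}}\Bigl(\sum_\zeta\Bigl|\int_{-1}^1g(v)e^{-\zeta v}\rho(v)\,dv\Bigr|^q\Bigr)^{1/q}.
\end{displaymath}
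Take $g=e^{iv\im\zeta_0}\rho_1/\rho$, where $\zeta_0$ is one of the points $\zeta$. Then $\|g\|_{L^p_\rho}\le n^{-1/(pq)}$, and each integral has real part at least $e^{-1/2}\cos(1/2)\,n^{-1/q}\ge\frac12n^{-1/q}$. This proves the second estimate.

Exponentials $u$ correspond to multiples of $g(v)=e^{-(s+iy)v}$ with $s,y\in\mathbb{R}$. For each fixed $a>0$ we have $\int_{-1}^1(1-v^2)^ae^{-sv}\,dv\approx e^{|s|}(1+|s|)^{-a-1}$. Put $H=e^{|s|}(1+|s|)^{-p'}$. Since $(p'+1)/p\le p'$, we have $\|g\|_{L^p_\rho}\gtrsim H$. The function $\rho_0(v)e^{-(s+\re\zeta)v}$ and its derivative have $L^1$ norms $O(H)$, and $e^{|s|/2}\lesssim H$. Integrating by parts in the term containing $\rho_0$, we obtain
\begin{displaymath}
\Bigl|\int_{-1}^1g(v)e^{-\zeta v}\rho(v)\,dv\Bigr|\lesssim\frac{H}{1+|y+\im\zeta|}+n^{-1/q}H.
\end{displaymath}
As $q>1$, the $\ell^q$ norm of the right-hand side is $O(H)$.
\end{proof}

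\begin{theorem}
\label{thm:uniform}
Let $1<p\le q<\infty$, and let $C_{p,q}(E)\le\infty$ be the least constant such that $\|\mu\|_\sigma\le C_{p,q}(E)[\mu]_\sigma$ for all weights and all measures $\mu$ carried by $E$. Then
\begin{displaymath}
N(E)^{1/(pq)}\lesssim C_{p,q}(E)\lesssim
\begin{cases}
N(E)^{1/(pq)}\log(2N(E)),&p\le2,\\
N(E)^{1/q},&p>2.
\end{cases}
\end{displaymath}
In particular, $C_{p,q}(E)$ is finite if and only if $N(E)$ is finite.
\end{theorem}

\begin{proof}
For the upper bounds apply Proposition \ref{prop:upper} to the restriction of $\mu$ to $\{\re z\ge x_0\}$, and let $x_0\to0$. For the lower bound take $\omega$ and $\mu$ from Proposition \ref{prop:lower}. The function $\sigma=\omega+\varepsilon$ comes from a weight and $\|\mu\|_\sigma\ge\|\mu\|_\omega$, while $[\mu]_\sigma\lesssim1$ for small $\varepsilon>0$ by \eqref{eq:subadd}.
\end{proof}

If the constant is allowed to depend on the weight, then columns of small step away from the imaginary axis become harmless, and this is the only change.

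\begin{theorem}
\label{thm:each}
Let $1<p\le q<\infty$. The following are equivalent.
\begin{enumerate}
\item For every weight $w$ and every measure $\mu$ carried by $E$ with $[\mu]_\sigma<\infty$, the embedding $\Lap:L^p_w(0,\infty)\to L^q(\Cp,\mu)$ is bounded.
\item There are $\varepsilon>0$ and $N<\infty$ such that every column in $E$ which has step at least $1$, or lies in $\{\re z\le\varepsilon\}$, has at most $N$ points.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 2 and fix a weight. Let $c=\min\{\varepsilon/2,(20p'\bar t(\varepsilon/2))^{-1}\}$. By \eqref{eq:width}, for each $j$ either $x_{j+1}\le\varepsilon$ or $r_j\ge c$. Taking every $k$-th point of a column of step $r$, in order of height, gives a column of step $kr$. So the columns in $E$ of step at least $c$ have at most $N\lceil1/c\rceil$ points. Proposition \ref{prop:upper} therefore applies with a bound independent of $x_0$, and 1 follows.

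Now suppose that 2 fails. Then one of the following holds.
\begin{itemize}
\item[(a)] For all $n$ and all $c>0$, there is a column of $n$ points in $E\cap\{\re z\le c\}$.
\item[(b)] For all $n$, there are columns of $n$ points in $E$ with arbitrarily large step.
\end{itemize}
Let $\mathcal S$ be the class of bounded measurable functions $\sigma\ge0$ with compact support in $(0,\infty)$ and positive integral. We claim that for $\sigma\in\mathcal S$ and $\varepsilon>0$ there are $\omega\in\mathcal S$ and a finite sum $\mu$ of point masses in $E$ such that
\begin{equation}
\Lap\omega(\varepsilon)\le\varepsilon,\qquad[\mu]_{\sigma+\omega}\le1,\qquad\|\mu\|_\omega\ge1/\varepsilon.
\label{eq:claim}
\end{equation}
It is enough to find, for each $n$, a pair $\omega,\mu$ as in Proposition \ref{prop:lower}, with $Z\subseteq E$, for which $\Lap\omega(\varepsilon)\le\varepsilon$ and $[\mu]_\sigma$ is bounded independently of $n$. By \eqref{eq:subadd} we can then take $n$ large and multiply $\mu$ by a constant. Since $\int\rho\le3$, we have
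\begin{displaymath}
\Lap\omega(\varepsilon)\le3M^{p'}e^{p'x_*/r}e^{-\varepsilon(t_*-1/r)}.
\end{displaymath}

In case (a) take $c=\varepsilon/(3p')$, fix $Z\subset\{\re z\le c\}$ and put $M=e^{2ct_*}$. As $t_*\to\infty$, both $\Lap\omega(\varepsilon)$ and the masses of $\mu$ tend to $0$, which is more than we need.

In case (b) take $t_*=2/r$ and $M=ce^{-x_*/r}$, where $3c^{p'}=\varepsilon$. Then $\Lap\omega(\varepsilon)\le\varepsilon$. Let $a>0$ be the least point of the essential support of $\sigma$. If $r\ge3/a$, then $\mu(\{z\})\le c^{-q}e^{qa\re z}$. Writing $\widehat\varphi$ for the Fourier transform, we therefore have
\begin{displaymath}
[\mu]_\sigma^q\le c^{-q}\sup_{s>0,\,y\in\mathbb{R}}\sum_{z\in Z}|\widehat\varphi_{s,\re z}(y+\im z)|^q,\qquad
\varphi_{s,x}(t):=\frac{e^{-(s+x)(t-a)}\sigma(t)}{\|e^{-s(\cdot-a)}\|_{L^p_\sigma}}.
\end{displaymath}
By H\"older's inequality $\|\varphi_{s,x}\|_1\le\|e^{-x(\cdot-a)}\|_{L^{p'}_\sigma}$, which is at most $\|\sigma\|_1^{1/p'}$ and tends to $0$ as $x\to\infty$. Also $\|\varphi_{s,x}\|_1\le\|\varphi_{s,0}\|_1\to0$ as $s\to\infty$, because the normalised exponentials tend to $0$ pointwise on $(a,\infty)$, hence weakly in $L^p_\sigma$. As $\varphi_{s,x}$ depends continuously on $(s,x)\in[0,\infty)^2$, these functions form a relatively compact subset of $L^1$. So their Fourier transforms tend to $0$ at infinity uniformly. For each $y$, all but at most one of the $n$ numbers $|y+\im z|$ are at least $r/2$. Thus $[\mu]_\sigma\le2c^{-1}\|\sigma\|_1^{1/p'}$ once $r$ is large enough, and the claim is proved.

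We now argue by induction, starting from $\sigma_0=\chi_{[1,2]}$. Suppose that $\sigma_{k-1}\in\mathcal S$ and $\mu_1,\ldots,\mu_{k-1}$ have been chosen. By \eqref{eq:subadd} there is $0<\varepsilon_k\le4^{-k}$ such that every $\psi\in\mathcal S$ with $\Lap\psi(\varepsilon_k)\le2\varepsilon_k$ satisfies $[\mu_j]_\psi\le2^{-k}$ for $j<k$. Apply \eqref{eq:claim} to $\varepsilon_k$ and
\begin{displaymath}
\tilde\sigma_k=\sigma_{k-1}+\varepsilon_kk^{-1}\chi_{[1/k,k]}
\end{displaymath}
to obtain $\omega_k$ and $\mu_k$, and put $\sigma_k=\tilde\sigma_k+\omega_k$. Then $\Lap(\sigma_k-\sigma_{k-1})(\varepsilon_k)\le2\varepsilon_k$. So $\sigma=\lim_k\sigma_k$ is positive and has finite Laplace transform on $(0,\infty)$; after a change on a null set it comes from a weight. We have $[\mu_k]_\sigma\le2$ and $\|\mu_k\|_\sigma\ge4^k$. Hence $\mu=\sum_k2^{-kq}\mu_k$ satisfies $[\mu]_\sigma<\infty$ and $\|\mu\|_\sigma=\infty$, and 1 fails.
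\end{proof}

\begin{example}
Suppose that the points $-\lambda_k$ lie on $m$ graphs $\im z=\phi(\re z)$ of $L$-Lipschitz functions. Then they contain no column of more than $m(L+1)$ points. So for $1<p\le q<\infty$ and every weight, a scalar control operator on $\ell^q$ is $L^p_w$-admissible as soon as the admissibility estimate holds for the inputs $w(t)^{1-p'}e^{-\lambda t}$, $\lambda\in\Cp$. For the ray $\arg z=\theta$ we have $N(E)=1+\lfloor\tan|\theta|\rfloor$. When $p=q=2$ the best constant therefore grows like $(\tan|\theta|)^{1/4}$ as $|\theta|\to\pi/2$, up to a logarithmic factor.
\end{example}

\begin{example}
A sector $S(\theta)$, however narrow, violates condition 2 of Theorem \ref{thm:each}. So the test on exponentials, which by \cite{kucik} is valid in sectors for all power weights, fails there for some other weight. The half-strip $\{\re z>1,\ |\im z|<1\}$ satisfies that condition but has $N(E)=\infty$. On it the test is valid for each weight, but not with a uniform constant.
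\end{example}

\begin{remark}
We have not determined whether the logarithm in Theorem \ref{thm:uniform} is needed, nor the best power of $N(E)$ in the upper bound when $p>2$.
\end{remark}

\end{document}
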